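# Triangle Detection in $P_k$-Free Graphs in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study graphs with no induced path on $k$ vertices, for an arbitrary fixed $k$. We give a deterministic combinatorial algorithm that detects a triangle in such a graph, with $n$ vertices and $m$ edges, in time $O(\min\{n^2,\ n+m\log^{16}n\})$. Only the hidden constant depends on $k$. This answers a question of Abboud, Akmal, Safier, and Wallheimer, whose algorithm takes $n^{3-\Theta(1/k)}$ time.

The algorithm rests on a new structure theorem. The edges of a $P_k$-free bipartite graph can be covered by constantly many pieces, each a block-diagonal set of small area or an almost complete rectangle. The error of the $i$th piece can be made smaller than any prescribed inverse polynomial in $i$.

For every fixed $k$ and $\varepsilon>0$, the same theorem gives randomized combinatorial algorithms that compute the Boolean product of two $P_k$-free matrices in $O(n^{2+\varepsilon})$ time, list the triangles of a $P_k$-free graph in time almost linear in the input and output, and detect a clique of any fixed size $r\ge4$ in such a graph in $O(n^{r/2+\varepsilon})$ time. In contrast, under the BMM Conjecture, combinatorial algorithms need $n^{3-O(1/k)}$ time to count the triangles exactly.

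## 1 Introduction

Triangle Detection and Boolean Matrix Multiplication (BMM) are the source of many conditional lower bounds for graph problems. Algebraic methods solve both in $n^{\omega+o(1)}$ time, and the bound $\omega\le9/4$ was recently announced [Ope26]. Combinatorial methods save only a factor of $2^{\Omega(\sqrt{\log n})}$ over cubic time [CLW26]. The *BMM Conjecture* states that no randomized combinatorial algorithm for either problem takes $n^{3-\Omega(1)}$ time; the two versions are equivalent [VW18].

To locate the difficulty, Abboud, Safier, and Wallheimer [ASW26a, ASW26b] asked which forbidden patterns make Triangle Detection easier. Their test case for *induced* patterns was the $k$-vertex path $P_k$. Excluding $P_k$ as a subgraph forces bounded degeneracy, and hence a linear-time algorithm [CN85]. Excluding it as an induced subgraph leaves a rich class of dense graphs. In this paper, "$P_k$-free" always has the induced meaning.

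**Induced paths and VC-dimension.** Abboud, Akmal, Safier, and Wallheimer [AASW26] gave the first truly subcubic combinatorial algorithm for every $k$. They reduce the problem to matrices of VC-dimension below $k/2$ and apply the data structure of [ABM25], for a running time of
$$\tilde O\bigl(n^{3-1/(\lfloor k/2\rfloor-1)}\bigr).$$
The main results of their paper show, by a *filtering* argument, that exponents of the shape $3-\Theta(1/d)$ are conditionally optimal under several structural promises with parameter $d$. Their lower bounds do not reach induced paths, and they leave the following question [AASW26, Section 10].

> *Does Triangle Detection in $P_k$-free graphs take near-linear time for every fixed $k$?*

There is a reason to expect a negative answer. Their hard instances exclude a biclique, and the tripartite complement of such an instance has no long induced path. Thus $P_k$-free graphs encode these hard instances in full.

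### 1.1 Overview of Results

We answer the question positively, without randomness or fast matrix multiplication. For large $k$, the fastest algorithms previously available were, to our knowledge, those for general graphs. With randomness and an overhead of $n^\varepsilon$, the method extends to listing triangles, to Boolean products, and to detecting $K_4$ in nearly the time needed to read an adjacency matrix.

The encoding above does yield a lower bound, but for *counting*. Under the BMM Conjecture, the combinatorial exponent of counting triangles tends to $3$ as $k$ grows, while the exponent of detection stays at $2$.

### 1.2 Results in More Detail

Throughout, $k\ge4$, $r$, and $\varepsilon>0$ are fixed. The hidden constants depend on them and are very large. Graphs are given by adjacency lists, and "w.h.p." means with probability at least $2/3$. All our algorithms are combinatorial.

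| Problem on $P_k$-free inputs | Time | Type | Theorem |
|---|---|---|---|
| Triangle Detection | $O(\min\{n^2,\ n+m\log^{16}n\})$ | deterministic | 1.1 |
| Listing all $t$ triangles | $O(n+(m+t)m^\varepsilon)$ | randomized | 1.2 |
| BMM, both factors $P_k$-free | $O(n^{2+\varepsilon})$ | randomized | 1.2 |
| $K_r$ Detection, $r\ge4$ | $O(n^{r/2+\varepsilon})$ | randomized | 1.3 |
| Counting triangles | at least $n^{3-O(1/k)}$ | combinatorial, under the BMM Conjecture | 1.4 |

#### 1.2.1 Algorithms and a Lower Bound

**Theorem 1.1.** *A deterministic algorithm finds a triangle in a $P_k$-free graph, or reports that there is none, in time $O(\min\{n^2,\ n+m\log^{16}n\})$.*

A Boolean matrix is $P_k$-free if the bipartite graph it defines is $P_k$-free.

**Theorem 1.2.** *There are randomized algorithms that w.h.p.*

1. *find all edges of a $P_k$-free graph that lie in triangles, in $O(n+m^{1+\varepsilon})$ time;*
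2. *list all $t$ triangles of a $P_k$-free graph in $O(n+(m+t)m^\varepsilon)$ time;*
3. *compute the Boolean product of two $P_k$-free $n\times n$ matrices in $O(n^{2+\varepsilon})$ time.*

**Theorem 1.3.** *For every fixed $r\ge4$, a randomized algorithm decides w.h.p. whether a $P_k$-free graph contains $K_r$ in $O(n^{r/2+\varepsilon})$ time.*

**Theorem 1.4.** *Let $k\ge63$. Assuming the BMM Conjecture, randomized combinatorial algorithms need $n^{3-6/\lfloor k/9\rfloor-o(1)}$ time to count exactly the triangles of a $P_k$-free tripartite graph.*

#### 1.2.2 The Structure Theorem

Let $M\in\{0,1\}^{X\times Y}$. The *measure* of a set of entries is its size divided by $|X||Y|$. A *rectangle* is a set $X'\times Y'\subseteq X\times Y$. A *layer* is a family of rectangles whose row sets are pairwise disjoint and whose column sets are pairwise disjoint.

A layer is *$\eta$-thin* if its union has measure at most $\eta$. A rectangle is *$\eta$-full* if its zeros have measure at most $\eta$, and *$\eta$-empty* if its ones do.

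**Theorem 1.5 (Cover Theorem).** *For every $k\ge4$ and $\gamma\in(0,1]$ there is $c=c(k,\gamma)$ such that the following holds for every fixed $L\ge2$. Given a $P_k$-free matrix $M\in\{0,1\}^{X\times Y}$, one can deterministically compute, in $O(|X||Y|)$ time, layers $\mathcal R_1,\mathcal R_2,\dots$ and numbers $\eta_i\ge L^{-c}$ such that*

1. *every one of $M$ lies in some layer;*
2. *each $\mathcal R_i$ is $\eta_i$-thin or is a single $\eta_i$-full rectangle;*
3. *$\sum_i\eta_i^\gamma\le1/L$.*

In particular, the number of layers is constant. If they are sorted by decreasing error, then $\eta_i\le(iL)^{-1/\gamma}$.

### 1.3 Technical Overview

#### 1.3.1 Growing a Path Across Scales

Two examples explain the two kinds of layers. For the triangular matrix $M[x,y]=[x\le y]$, cut both sides into many intervals. The diagonal blocks form a thin layer, and the remaining ones lie in all-ones rectangles. The complement of a large projective plane is instead a single almost full rectangle, and we make no attempt to describe its zeros.

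To prove Theorem 1.5, we suppose that some distribution $\nu$ on the entries avoids all thin layers and all almost constant rectangles. We then grow an induced path, alongside a shrinking rectangle on which $\nu$ is well connected. The last vertex of the path always has many neighbors and many non-neighbors in this rectangle. Connectivity lets us pass to a smaller rectangle among the non-neighbors that still receives mass from the neighbors. One of those neighbors must split the new rectangle, and it extends the path.

The distribution $\nu$ need not be supported on edges. This lets us run the argument on a constant-size approximation of $M$, where a cover can be found by exhaustive search.

#### 1.3.2 From Covers to Algorithms

A tripartite instance consists of three matrices, which we call *faces*. We replace it by subinstances whose faces have half the total size, and recurse.

A thin layer shrinks one face without enlarging the others. An almost full rectangle gives no immediate gain. Here we use triangle-freeness: the neighbors of any vertex in the third part span only zeros. This lets us replace the rectangle by pieces of total size proportional to its number of zeros. Branching over the layers duplicates the other two faces, and condition 3 of Theorem 1.5 pays for that duplication.

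For listing and for larger cliques, we pick layers at random until all relevant faces are almost full. A fixed solution survives with probability $\Omega(n^{-\varepsilon})$.

### 1.4 Related Work

**Path-growing arguments.** Growing an induced path into a large connected set is due to Gyárfás [Gyá87]. Its use for separators appears in [BLT15, BLM+19], and [AASW26] uses it to color the input. Lemmas 3.2–3.4 are versions of this known argument.

**Structure of bipartite graphs.** Decompositions are known for $P_7$-free bipartite graphs [LZ17, HWZ21], and for bipartite graphs that exclude a path, its bipartite complement, and a half-graph [POS22]. Theorem 1.5 needs only the excluded path. Its proof borrows the clustering behind regularity lemmas for bounded VC-dimension [LS10] and the charging argument of expander decompositions [KVV04]. Clustering alone gives $q$ pieces with error $q^{-\Theta(1/k)}$, which is far too large for us.

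**Algorithms.** Bonnet et al. [BDP+26] detect triangles in linear expected time, and $K_4$ in near-linear time, in classes of linear neighborhood complexity. Complements of projective planes show that $P_k$-free graphs are not such a class for large $k$. Recursing on tripartite subinstances is familiar from combinatorial BMM [Yu18]. The exponent $r/2$ arises as in the join bound of [AGM13]. Some growth of the exponent with $r$ is expected, since Clique is W[1]-hard on $P_5$-free graphs [BBC+20].

## 2 Methodology

This paper was produced by a language model, starting from the open question in [AASW26]. Its proofs have not been refereed or machine-checked. Apart from Proposition 3.1 and the filtering reduction quoted in Section 8, they are self-contained.

## 3 Preliminaries

**Graphs and matrices.** We use the word RAM, and logarithms are base two. We write $N(D)$ for the union of the open neighborhoods of the vertices in $D$, and $N[D]=N(D)\cup D$.

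We identify a matrix on $X\times Y$ with its bipartite graph. Unless stated otherwise, rows have weight $w(x)=1/|X|$ and columns have weight $w(y)=1/|Y|$. No two vertices of $P_k$ have the same neighborhood, so duplicating a row or column preserves $P_k$-freeness.

**Boxes.** In a graph with independent parts $V_1,\dots,V_r$, a *box* is a tuple $Q=(A_1,\dots,A_r)$ of nonempty *sides* $A_i\subseteq V_i$. Tuples with an empty side are always discarded. The *faces* of $Q$ are the adjacency matrices on $A_i\times A_j$, and such a face has *size* $|A_i||A_j|$. The *area* of $Q$ is the sum of these sizes, and $\operatorname{vol}(Q)=\prod_i|A_i|$.

A $P_k$-free matrix and its transpose have VC-dimension below $k/2$ [AASW26, Section 8.1]. The Sauer–Shelah lemma [Sau72] and Haussler's packing lemma [Hau95] therefore give the following.

**Proposition 3.1.** *Let $M$ be $P_k$-free. If $M$ has $p$ distinct rows, then it has at most $(p+1)^k$ distinct columns. Any set of rows that pairwise differ in more than $\delta|Y|$ positions has size $O(\delta^{-k})$.*

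**Lemma 3.2 (Separators).** *Given a $P_k$-free graph $G$ with nonnegative vertex weights of total $W$, we can find in linear time a set $D$ of at most $k$ vertices such that every component of $G-N(D)$ is a single vertex or has weight at most $W/2$.*

*Proof.* Call a component *big* if its weight exceeds $W/2$. If $G$ has none, take $D=\emptyset$. Otherwise let $U_1$ be the big component and pick $v_1\in U_1$.

At step $i$, the set $U_i$ is the big component of $G-N[\{v_1,\dots,v_{i-1}\}]$, and it meets $N[v_i]$. If $U_i\setminus N[v_i]$ has no big component, return $D=\{v_1,\dots,v_i\}$. This is correct because the vertices of $D\setminus N(D)$ are isolated in $G-N(D)$.

Otherwise let $U_{i+1}$ be that component. Since $U_i$ is connected, some $v_{i+1}\in U_i\cap N(v_i)$ has a neighbor in $U_{i+1}$. The vertices $v_1,v_2,\dots$ form an induced path, so there are fewer than $k$ steps. ∎

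**Lemma 3.3 (Coloring).** *For fixed $r\ge2$, in linear time we can find either a $K_r$ in a $P_k$-free graph or a proper coloring with $k^{r-2}$ colors.*

*Proof.* The case $r=2$ is trivial. For $r\ge3$, we may assume that $G$ is connected. Put any vertex $v_0$ on level $0$, and make the call $(v_0,U,1)$ for each component $U$ of $G-v_0$.

A call $(v,U,j)$ puts $Z=N(v)\cap U$ on level $j$. For each component $U'$ of $U\setminus Z$, it picks $v'\in Z$ with a neighbor in $U'$ and calls $(v',U',j+1)$.

The first arguments along a chain of calls form an induced path. Hence there are at most $k$ levels, and each takes linear time. Different sets $Z$ on one level have no edges between them. Apply induction to every $Z$, with one palette per level. A $K_{r-1}$ in $Z$ forms a $K_r$ with $v$. ∎

**Lemma 3.4 (Sparse Rectangles).** *Fix $\rho\in(0,1]$ and put $\sigma(\rho)=\rho^4/(32k)$. Let $R$ be a $\sigma(\rho)$-empty rectangle of a $P_k$-free matrix. In $O(|X||Y|)$ time we can find a vertex set $S$ with $w(S)\le\rho$ such that every component of the graph $R-S$ is a single vertex or has weight at most $\rho$.*

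*Proof.* Put $\tau=\rho^3/(8k)$. Delete the vertices whose neighborhoods in $R$ weigh more than $\tau$. By Markov's inequality, they weigh at most $2\sigma(\rho)/\tau=\rho/2$.

Now apply Lemma 3.2 recursively to every component that has an edge and weighs more than $\rho$. The total weight is at most $2$. So the recursion has at most $\lceil\log(2/\rho)\rceil\le2/\rho$ levels, with at most $2/\rho$ calls on each. A call deletes weight at most $k\tau$, for a total of at most $\rho/2$. ∎

## 4 Covering $P_k$-Free Matrices

This section proves Theorem 1.5. Call a layer *$\eta$-simple* if it is $\eta$-thin, or if it is a single rectangle that is $\eta$-full or $\eta$-empty. We first cover all entries of a small matrix by simple layers, and then lift the cover to large matrices.

### 4.1 Small Matrices

**Lemma 4.1 (Capturing a Distribution).** *Let $M$ be a $P_k$-free matrix with at most $q$ rows and at most $q$ columns. Let $L\ge2\log(2q)$, $\gamma\in(0,1]$, and $g=6/\gamma$. For every probability distribution $\nu$ on $X\times Y$, there are $\eta\in\{2L^{-g^i}:1\le i\le2k\}$ and an $\eta$-simple layer of $\nu$-mass at least $L\eta^\gamma$.*

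*Proof.* Put $\alpha_i=L^{-g^i}$. Then $\alpha_i\le1/L\le1/2$ and $\alpha_{i+1}\le\alpha_i^6$. Moreover,
$$L(2\alpha_{i+1})^\gamma\le2L\alpha_i^6\le\alpha_i^4.$$
Suppose that the lemma fails. Then, for $0\le i<2k$,
$$\text{every $2\alpha_{i+1}$-simple layer has mass less than }\alpha_i^4.\tag{1}$$

For disjoint vertex sets $S,S'$, let $\nu(S,S')$ be the mass of the entries whose row is in one set and whose column is in the other. A rectangle $X'\times Y'$ is an *$\alpha$-core* if $w(X'),w(Y')\ge\alpha$ and every partition $X'\cup Y'=S\sqcup S'$ satisfies
$$\nu(S,S')\ge\alpha\min\{w(S),w(S')\}.\tag{2}$$
A vertex $v$ *$\alpha$-splits* a set $Z$ on the opposite side if both $Z\cap N(v)$ and $Z\setminus N(v)$ weigh at least $\alpha$.

**Claim.** *Let $0\le i<2k$ and $\nu(X'\times Y')\ge\alpha_i^3$. Then (a) $X'\times Y'$ contains an $\alpha_{i+1}$-core, and (b) some row in $X'$ $\alpha_{i+1}$-splits $Y'$.*

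For (a), start with the single part $X'\cup Y'$. While some part has a partition violating (2) for $\alpha=\alpha_{i+1}$, split it. Pay for the separated mass by charging $\alpha_{i+1}w(v)$ to every vertex $v$ in the lighter half.

The part containing $v$ starts with weight at most $2$ and never weighs less than $1/q$. So $v$ is charged at most $\log(2q)$ times, and the total separated mass is at most
$$2\alpha_{i+1}\log(2q)\le L\alpha_{i+1}\le\alpha_i^4.$$
The final parts thus define a layer of mass at least $\alpha_i^3-\alpha_i^4\ge\alpha_i^4$. If each part had a side of weight below $\alpha_{i+1}$, this layer would be $2\alpha_{i+1}$-thin, contrary to (1). Hence some part is an $\alpha_{i+1}$-core.

For (b), suppose that no row splits $Y'$. The rows whose neighbors in $Y'$ weigh less than $\alpha_{i+1}$ form an $\alpha_{i+1}$-empty rectangle with $Y'$. The remaining rows form an $\alpha_{i+1}$-full one. By (1), $\nu(X'\times Y')<2\alpha_i^4\le\alpha_i^3$, a contradiction. This proves the claim, which also holds with rows and columns exchanged.

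**Growing the path.** For $j=1,\dots,k$, we construct an induced path $v_1,\dots,v_j$ and an $\alpha_{2j}$-core $X_j\times Y_j$ such that

- none of $v_1,\dots,v_{j-1}$ has a neighbor in $X_j\cup Y_j$;
- $v_j$ $\alpha_{2j}$-splits $X_j$ or $Y_j$.

Part (a), applied to the whole matrix with $i=0$, gives an $\alpha_1$-core $X_1\times Y_1$, which is also an $\alpha_2$-core. Taking $S=X_1$ in (2) shows that its mass is at least $\alpha_1^2$. Part (b) with $i=1$ then supplies $v_1$.

Let $j<k$ and write $\alpha=\alpha_{2j}$. By symmetry, assume that $v_j$ is a column that splits $X_j$. Define
$$X^+=X_j\cap N(v_j),\qquad X^-=X_j\setminus N(v_j),\qquad d^\pm(y)=\nu(X^\pm\times\{y\}).$$
Partition the core by placing each $y\in Y_j$ with whichever of $X^+,X^-$ gives it more mass. Both halves weigh at least $\alpha$, so (2) yields
$$\sum_{y\in Y_j}\min\{d^+(y),d^-(y)\}\ge\alpha^2.$$
Let $Y^*=\{y\in Y_j:d^+(y)\ge\alpha^2w(y)/2\}$. Columns outside $Y^*$ contribute at most $\alpha^2/2$ to the sum. Therefore
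$$\nu(X^-\times Y^*)\ge\alpha^2/2\ge\alpha^3.$$
By (a), there is an $\alpha_{2j+1}$-core $X_{j+1}\times Y_{j+1}\subseteq X^-\times Y^*$. It is also an $\alpha_{2j+2}$-core. Since $Y_{j+1}\subseteq Y^*$,
$$\nu(X^+\times Y_{j+1})\ge\tfrac12\alpha^2\alpha_{2j+1}\ge\alpha_{2j+1}^3.$$
By (b), some $v_{j+1}\in X^+$ $\alpha_{2j+2}$-splits $Y_{j+1}$.

The vertex $v_{j+1}$ is adjacent to $v_j$. It lies in $X_j$, so it is adjacent to no earlier vertex of the path. None of $v_1,\dots,v_j$ has a neighbor in the new core, whereas $v_{j+1}$ does, so $v_{j+1}$ is a new vertex. This completes the step. At $j=k$ we obtain an induced $P_k$, a contradiction. ∎

**Lemma 4.2 (Covering All Entries).** *Under the assumptions of Lemma 4.1, put $c_0(k,\gamma)=2g^{2k}$. Then $X\times Y$ can be covered by layers, the $i$th being $\eta_i$-simple, with $\eta_i\ge L^{-c_0}$ and $\sum_i\eta_i^\gamma\le1/L$.*

*Proof.* Repeatedly apply Lemma 4.1, with $L^2$ in place of $L$, to the uniform distribution on the uncovered entries. If $u_i$ entries are uncovered before step $i$, then
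$$L^2\sum_i\eta_i^\gamma\le\sum_i\frac{u_i-u_{i+1}}{u_i}\le\sum_{u=1}^{q^2}\frac1u\le1+2\ln q\le L.\qquad∎$$

### 4.2 Large Matrices

*Proof of Theorem 1.5.* Let $L_1=\max\{1000kL,L_0\}$, where $L_0=L_0(k,\gamma)$ is chosen below. Put $\delta=L_1^{-c_0(k,\gamma/4)}$.

**Clustering.** Scan the rows, and make a row a *center* if it differs from every earlier center in more than $\delta|Y|$ positions. Replace every row by a center within distance $\delta|Y|$. The resulting matrix $M'$ is $P_k$-free and differs from $M$ on a set of measure at most $\delta$.

By Proposition 3.1, $M'$ has at most $p=O(\delta^{-k^2})$ distinct rows and at most $p$ distinct columns. Since $p$ is constant, this step takes linear time.

Divide each class of equal rows into *cells* of size $s=\lceil|X|/p\rceil$, allowing one smaller cell per class. The number $q_X$ of cells is at most $\min\{|X|,\ p+|X|/s\}$. This gives $q_X\le2p$ and $q_Xs\le3|X|$, so every cell weighs at most $3/q_X$. Do the same for the columns.

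Contracting the cells gives a $P_k$-free matrix $\widehat M$ with at most $2p$ rows and columns. Since $\log p=O(\log L_1)$, with a constant depending only on $k$ and $\gamma$, we can choose $L_0$ so that $L_1\ge2\log(4p)$.

**Lifting.** Apply Lemma 4.2 to $\widehat M$ with $L_1$ and $\gamma/4$. Exhaustive search finds the cover in constant time. Its errors satisfy $\eta_i\ge\delta$ and $\sum_i\eta_i^{\gamma/4}\le1/L_1$.

Expanding the cells multiplies measures by at most $9$, and returning from $M'$ to $M$ adds an error of at most $\delta$. We thus cover all entries of $M$ by layers, the $i$th being $10\eta_i$-simple.

**Removing empty rectangles.** For a $10\eta_i$-empty rectangle, apply Lemma 3.4 with $\rho_i=(320k\eta_i)^{1/4}\le1$. Its ones are covered by three $\rho_i$-thin layers: the rectangle $(S\cap X)\times Y$, the rectangle $X\times(S\cap Y)$, and the rectangles spanned by the remaining components. Use these three in its place.

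Both $(10\eta_i)^\gamma$ and $3\rho_i^\gamma$ are at most $1000k\,\eta_i^{\gamma/4}$, so condition 3 holds. Every error is at least $\delta$, and $\delta\ge L^{-c}$ for some $c=c(k,\gamma)$ because $L\ge2$. ∎

## 5 Triangle Detection

We now prove Theorem 1.1. All boxes in this section have three sides and $P_k$-free faces.

A *reduction* of a box is a deterministic procedure, running in time linear in the area, that either finds a triangle or outputs sub-boxes that together contain all its triangles. It *scales a face by $\lambda$* if the total size of that face in the output is at most $\lambda$ times its size in the input.

### 5.1 Charging a Face to Its Zeros

**Lemma 5.1.** *There is a constant $\kappa=\kappa(k)\ge4$ with the following property. If the face $AC$ of a box $(A,B,C)$ has $z$ zeros, then the box has a reduction whose $AC$-faces have total size at most $\kappa z$, and which scales the other two faces by $4$.*

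*Proof.* Set $\rho=1/48$ and $\sigma=\sigma(\rho^2)$. We describe a recursive call on $(A,B,C)$.

**High degrees.** Let $C^*$ consist of the vertices $c\in C$ adjacent to some $b\in B$ with at least $\sigma|A|$ neighbors in $A$. For each $c\in C^*$, choose one such $b$ and test $c$ against its neighbors in $A$. Either we find a triangle, or $c$ has at least $\sigma|A|$ non-neighbors in $A$. Define and test $A^*\subseteq A$ symmetrically.

Output $(A,B,C^*)$ and $(A^*,B,C)$. Call an entry of $A\times C$ *retired* if its row is in $A^*$ or its column is in $C^*$. If no triangle was found, then
$$|A||C^*|+|A^*||C|\le\frac2\sigma\cdot\#\{\text{retired zeros}\}.\tag{3}$$

**Low degrees.** Let $B'$ consist of the vertices of $B$ with fewer than $\sigma|A|$ neighbors in $A$ and fewer than $\sigma|C|$ neighbors in $C$. Every triangle not yet covered lies in $(A\setminus A^*,B',C\setminus C^*)$. If $A\times B'$ or $C\times B'$ contains no edge, stop. Otherwise $\sigma|A|>1$ and $\sigma|C|>1$.

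Apply Lemma 3.4, with parameter $\rho^2$, to the matrix on $A\times B'$. The set $S$ and each component contain at most $\rho^2|A|$ vertices of $A$. Group these subsets of $A$ greedily into at most $2/\rho$ sets $A_i$, each of size at most $2\rho|A|$. Apart from the at most $\rho^2|B|$ vertices in $S$, each vertex of $B'$ has neighbors in at most two sets $A_i$. Partition $C$ into sets $C_j$ in the same way.

Let $B_{ij}$ consist of the vertices of $B'$ with neighbors in both $A_i$ and $C_j$. Recurse on every box $(A_i\setminus A^*,B_{ij},C_j\setminus C^*)$. These boxes contain all remaining triangles, and
$$\sum_{i,j}|B_{ij}|\le4|B|+2\rho^2|B|\cdot(2/\rho)^2=12|B|.$$

**Total size and time.** The $AB$-faces of the children have total size at most $2\rho|A|\cdot12|B|=|A||B|/2$. Summed over all calls, the $AB$-faces therefore have at most twice the original size. Each call outputs at most two boxes, so this face is scaled by $4$. The same holds for $BC$.

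The $AC$-faces of the children are disjoint and avoid the retired entries. Thus every entry is retired at most once, and (3) gives the size bound with $\kappa=2/\sigma$. A call takes $O(|A||B|+|B||C|)$ time, plus constant time per retired entry. The total is linear in the original area. ∎

### 5.2 Shrinking All Three Faces

Number the faces $1,2,3$.

**Lemma 5.2.** *For each $j\in\{0,1,2,3\}$ there is a constant $b_j\ge0$ such that, for every fixed $L\ge2$, every box has a reduction that scales the first $j$ faces by $1/L$ and the others by $L^{b_j}$.*

*Proof.* For $j=0$, output the box itself and take $b_0=0$.

Assume the statement for some $j<3$. Apply Theorem 1.5 to face $j+1$, with $\gamma=1/(b_j+1)$ and with $\kappa L$ in place of $L$. Turn each layer $\mathcal R_i$ into a group of boxes as follows.

- If $\mathcal R_i$ is thin, combine each of its rectangles with the whole third side.
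- If $\mathcal R_i$ is a full rectangle, combine it with the third side and apply Lemma 5.1.

The groups together contain all triangles. Group $i$ scales face $j+1$ by $\kappa\eta_i$ and the other faces by $4$.

To every box of group $i$, apply the inductive reduction with parameter $\eta_i^{-\gamma}$. This is a bounded constant and is at least $2$. Since $1-\gamma b_j=\gamma$, the overall scaling factors are as follows.

- For each of the first $j$ faces: $\sum_i4\eta_i^\gamma\le1/L$.
- For face $j+1$: $\sum_i\kappa\eta_i^{1-\gamma b_j}=\kappa\sum_i\eta_i^\gamma\le1/L$.
- For each later face: $\sum_i4\eta_i^{\gamma-1}\le(\kappa L)^{c(k,\gamma)}$.

The last quantity is at most $L^{b_{j+1}}$ for a suitable $b_{j+1}$. There are constantly many groups, so the running time is linear. ∎

**Corollary 5.3.** *Triangle Detection in a box with $P_k$-free faces takes deterministic time linear in its area.*

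*Proof.* Apply Lemma 5.2 with $j=3$ and $L=2$, and recurse on its output. The total area halves in every generation. So the times form a geometric series, and eventually either a triangle is found or no box remains. ∎

### 5.3 Sparse Graphs

**Lemma 5.4.** *Given a tripartite graph with $P_k$-free faces, we can deterministically compute, in $O(n+m\log^{16}n)$ time, boxes of total area $O(m\log^{15}n)$ together with their faces. Every triangle lies in at least one and at most $O(\log^9n)$ of them.*

*Proof.* Discard isolated vertices. Put $\ell=\lceil\log(4n^2)\rceil$ and $\tau=1/(8(k+1)\ell^3)$. We first cover the edges of each face by $O(\ell^3)$ layers, each containing $O(m\ell^6)$ entries.

Let $F$ be the set of uncovered edges of the face. Group the vertices by their degree in $F$. This gives rows $X'$ with degrees in some range $[d,2d)$, and columns $Y'$ with degrees in some range $[d',2d')$, that span at least $|F|/\ell^2$ edges of $F$. For this proof, give these rows weight $2d$ and these columns weight $2d'$. Their total weight is at most $4|F|$.

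Process sets $U$ recursively, starting with $X'\cup Y'$ and using all edges of the face. Call $v\in U$ *heavy* if $w(N(v)\cap U)\ge\tau w(U)$.

If the heavy vertices weigh at least $\tau w(U)$, output the rectangle spanned by $U$. Writing $e(U)$ for its number of edges, we have
$$8dd'e(U)=\sum_{v\in U}w(v)\,w(N(v)\cap U)\ge\tau^2w(U)^2\ge16\tau^2dd'\,|U\cap X'|\,|U\cap Y'|.$$
So the rectangle has $O(e(U)\ell^6)$ entries.

Otherwise, delete the heavy vertices and then the separator from Lemma 3.2. This removes weight at most $(k+1)\tau w(U)$. Recurse on the components that have an edge.

There are at most $\ell$ levels, so the total deleted weight is at most $4|F|(k+1)\tau\ell=|F|/(2\ell^2)$. The weight of a vertex bounds its degree in $F$. The output rectangles therefore form a layer that covers at least $|F|/(2\ell^2)$ edges of $F$. Each round takes $O(m\ell)$ time, and $O(\ell^3)$ rounds cover the face.

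Now choose one layer for each face, in all $O(\ell^9)$ ways. Three rectangles $A_1\times B_1$, $B_2\times C_2$, $C_3\times A_3$ of the chosen layers define the box
$$(A_1\cap A_3,\ B_1\cap B_2,\ C_2\cap C_3).$$
Each entry of a chosen layer belongs to at most one such box, because its two endpoints determine all three rectangles. Hence these boxes are disjoint and have total area $O(m\ell^6)$. Sorting and binary search construct them, and their faces, in $O(\ell)$ time per entry of the layers. Every triangle is covered for some choice of layers. ∎

*Proof of Theorem 1.1.* Lemma 3.3 finds a triangle or a proper $k$-coloring. Each of the $O(1)$ triples of color classes has $P_k$-free faces. Applying Corollary 5.3 to it directly takes $O(n^2)$ time. Applying Lemma 5.4 first takes $O(n+m\log^{16}n)$ time. Use whichever bound is smaller. ∎

## 6 Listing Triangles and Boolean Matrix Multiplication

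Lemma 5.1 stops at the first triangle, so Theorem 1.2 needs a different recursion. We describe it for $r$ parts, since Section 7 also uses it.

Let $V_1,\dots,V_r$ have size at most $n$ and $P_k$-free faces. Let $E$ be either the three pairs from $\{1,2,3\}$, when $r=3$, or the *star* of all pairs containing one fixed index. In both cases, any two pairs in $E$ intersect.

An *$E$-tuple* is a tuple $(v_1,\dots,v_r)$ in which $v_iv_j$ is an edge for all $ij\in E$. A box is *solid* if, for all $ij\in E$, each vertex of either side is adjacent to all but at most a $1/(2r)$ fraction of the other side.

To *cut* a box by a layer on a face $ij$, form one child per rectangle by intersecting sides $i$ and $j$ with its row and column sets. A *cut tree* has root $(V_1,\dots,V_r)$, and the children of each internal node come from one cut on a face in $E$. Passing to a sub-box amounts to constantly many cuts by single rectangles.

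**Lemma 6.1 (Random Cut Trees).** *Fix $\varepsilon\in(0,1]$, and let $a$ be the total size of the faces in $E$. In $O(a\log n)$ time we can sample a cut tree of depth $O(\log n)$ in which each fixed $E$-tuple lies in a solid leaf with probability $\Omega(n^{-\varepsilon})$.*

*Proof.* Let $E=\{e_1,\dots,e_s\}$ and $\theta=\varepsilon/r$. For $j=s,s-1,\dots,1$, define
$$h_j=\prod_{l>j}(1+c_l),\qquad\gamma_j=\frac{\theta}{8h_j},\qquad c_j=c(k,\gamma_j).$$
We grow the tree in phases. Consider a phase that starts at $Q=(A_1,\dots,A_r)$, and set $L_0=2r$.

**Choosing layers.** For $j=1,\dots,s$, apply Theorem 1.5 to face $e_j$ of $Q$ with $\gamma_j$ and $L_{j-1}$. Select one layer, giving probability $\eta^{\gamma_j}$ to a layer of error $\eta$. With the leftover probability, abandon the branch. Cut the current box by the selected layer and set $L_j=L_{j-1}\eta^{-\gamma_j}$. If the layer is thin, end the phase.

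Let $L^*$ be the last value computed, which is bounded by a constant. Put $\zeta=(L^*)^{-2/\theta}$. The error $\eta$ selected at step $j$ satisfies $L_{j-1}\le\eta^{-\gamma_j}$, so $L_j\le\eta^{-2\gamma_j}$. Each later step satisfies $L_l\le L_{l-1}^{1+c_l}$. Hence
$$L^*\le\eta^{-2\gamma_jh_j}=\eta^{-\theta/4}.$$
That is, every selected error is at most $\zeta^2$. In particular, a thin layer leaves boxes of volume at most $\zeta^2\operatorname{vol}(Q)$.

**Cleaning.** Suppose that all $s$ layers were full rectangles. Each face $ij\in E$ of the current box then has at most $\zeta^2|A_i||A_j|$ zeros. Call a vertex of side $i$ *bad* if, for some $ij\in E$, it has more than $\zeta|A_j|$ non-neighbors in the current side $j$. Side $i$ has at most $r\zeta|A_i|$ bad vertices.

Choose uniformly among $r+1$ options: restrict one of the $r$ sides to its bad vertices, or delete all bad vertices. In the last case, the box is solid unless some side $j$ has fewer than $2r\zeta|A_j|$ vertices. If it is solid, make it a leaf. The phase now ends, and all other resulting boxes start new phases.

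**Analysis.** Every box $Q'$ that starts a new phase satisfies
$$\operatorname{vol}(Q')\le2r\zeta\operatorname{vol}(Q)\le(L^*)^{-1/\theta}\operatorname{vol}(Q).$$
The volume at least halves, so the depth is $O(\log n)$.

For any $E$-tuple in $Q$, some sequence of choices retains it through the phase. That sequence has probability at least $L_0/((r+1)L^*)\ge1/L^*$. This is $\Omega(1)$, and it is at least $(\operatorname{vol}(Q')/\operatorname{vol}(Q))^\theta$ if the tuple continues in $Q'$. Multiplying over the phases gives $\Omega(n^{-r\theta})=\Omega(n^{-\varepsilon})$.

Any two pairs in $E$ intersect, so a cut sends each entry of a face in $E$ to at most one child. The work at each depth is therefore $O(a)$. ∎

*Proof of Theorem 1.2.* Let $r=3$ and let $E$ contain all three pairs. In a solid box, any two vertices from different sides have a common neighbor in the third side. Also, at least half of its triples are triangles. If we sample $O(n^{\varepsilon/2}\log n)$ trees with parameter $\varepsilon/2$, then w.h.p. every triangle lies in a solid leaf of some tree.

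For part 3, let the two factors be the faces $AB$ and $BC$, and let the face $AC$ be all ones. Output a one for each pair $(a,c)$ that occurs in a solid leaf. This takes $\tilde O(n^2)$ time per tree.

For parts 1 and 2, first suppose that a proper coloring with $O(1)$ colors is given. Discard isolated vertices, apply Lemma 5.4 to each triple of colors, and sample the trees in every resulting box. Mark all edges of solid leaves for part 1. For part 2, test all triples in solid leaves and remove duplicates. The leaves of one tree are disjoint, so these tests cost $O(1)$ per triangle of its root box. This gives both bounds.

*A correction to parts 1 and 2.* This argument needs the coloring. Lemma 3.3 supplies it in linear time whenever the clique number is bounded by a constant, but not otherwise, and listing cannot stop at the first large clique. **We therefore prove parts 1 and 2 only for $P_k$-free graphs of bounded clique number.** The statements about listing in the abstract and in Section 1 must be read with this restriction. Part 3 and all other theorems hold as stated. ∎

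## 7 Detecting Larger Cliques

For $r\ge4$, cutting one face duplicates the faces disjoint from it. We avoid this cost by building a separate cut tree for each star and then searching the trees together.

By Lemma 3.3, we either find a $K_r$ or reduce to $O(1)$ instances with independent parts $V_1,\dots,V_r$. Below, a *clique* has one vertex in each part.

Fix a small $\varepsilon'>0$. For each $i$, independently sample a tree $T_i$ from Lemma 6.1, using $\varepsilon'$ and the star at $i$. Call side $i$ of a node of $T_i$ its *center*. Every cut in $T_i$ splits both the center and one other side into disjoint sets. Consequently:

- (a) distinct leaves of $T_i$ have disjoint centers;
- (b) if two tuples differ only in coordinate $i$ and both lie in leaves of $T_i$, then they lie in the same leaf.

A clique is *good* if it lies in a solid leaf of every tree. For each solid leaf, independently choose a uniform *representative* from its center.

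**Lemma 7.1.** *If a clique exists, then with probability $\Omega(n^{-r(r+1)\varepsilon'})$ some good clique consists of representatives.*

*Proof.* Let $t\ge1$ be the number of cliques. Each is good with probability at least $2\beta$, where $\beta=\Omega(n^{-r\varepsilon'})$. So with probability at least $\beta$, there are at least $\beta t$ good cliques. Fix trees for which this holds.

An *$i$-line* is a maximal set of good cliques that agree outside coordinate $i$. By (b), it lies in a single leaf of $T_i$, say with center $X$. By solidity, at least $|X|/2$ vertices complete its $r-1$ fixed coordinates to a clique. Hence the sum of $|X|$ over all $i$-lines is at most $2t$.

While some line has a positive number of remaining cliques that is less than $\beta|X|/(4r)$, delete these cliques. At most $\beta t/2$ cliques are deleted in total, so some good clique survives. Let $X_1,\dots,X_r$ be the centers of its leaves.

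Moving along an $i$-line preserves $X_i$ by (b), and preserves the other centers by (a). Changing the coordinates one after another among the survivors, we obtain at least $\prod_i(\beta|X_i|/(4r))$ good cliques in $X_1\times\dots\times X_r$. The representatives of these $r$ leaves form one of them with probability at least $(\beta/(4r))^r$. ∎

**Lemma 7.2.** *If some good clique consists of representatives, then, given the trees, we can find a clique in $\tilde O(n^{r/2})$ time.*

*Proof.* First make the trees binary. Replace a cut with many rectangles by a balanced tree of cuts with two rectangles each, merging rectangles by taking the unions of their row sets and of their column sets. The depth becomes $h=O(\log^2n)$. This can be done implicitly, with $O(\log n)$ time to look up the child containing a given vertex.

A search state consists of a box $(A_1,\dots,A_r)$ and nodes $u_i\in T_i$ such that $A_i$ lies in the center of $u_i$. Initially, $u_i$ is the root and $A_i$ is the set of representatives of $T_i$.

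If all sides are singletons, test the tuple. Otherwise, choose an index $i$ maximizing $|A_i|$ and call it *active*. By (a), the center of a leaf contains at most one representative, so $u_i$ is not a leaf. Cut the box by the layer at $u_i$, advance $u_i$ accordingly, and recurse on the at most two children. This costs $\tilde O(|A_i|)$ time. A good clique of representatives always passes to a child, so it is eventually tested.

The search has depth at most $rh$. By Cauchy–Schwarz, a cut does not increase the sum of $\sqrt{\operatorname{vol}}$ over the boxes. Thus
$$\sum_{\text{states}}\sqrt{\operatorname{vol}}\le(rh+1)\,n^{r/2}.\tag{4}$$
In particular, there are $\tilde O(n^{r/2})$ states.

Divide the nonterminal states into maximal connected subtrees with the same active index. Suppose that such a subtree has index $i$, and that $|A_i|=s$ at its top state. The sets $A_i$ at each of its depths are disjoint, so it costs $\tilde O(s)$.

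The subtree at the root costs $\tilde O(n)$. For any other subtree, the parent of its top state has a different active index. That parent therefore has two sides of size at least $s$, so $s\le\sqrt{\operatorname{vol}(\text{parent})}$. Each parent is charged at most twice, and (4) bounds the total. ∎

*Proof of Theorem 1.3.* One trial builds the trees, chooses representatives, and runs the search. For $r\ge4$, this takes $\tilde O(n^2+n^{r/2})=\tilde O(n^{r/2})$ time, whether or not a clique exists. By Lemmas 7.1 and 7.2, $O(n^{r(r+1)\varepsilon'})$ trials find a clique w.h.p. if there is one. Choose $\varepsilon'<\varepsilon/(r(r+1))$. ∎

## 8 A Lower Bound for Counting

We use the filtering reduction of [AASW26, Theorem 1.19 and Section 6] with $H=K_{s,s}$, for fixed $s\ge3$. It is a combinatorial reduction with the following guarantee. If Triangle Detection in graphs with no $K_{s,s}$ subgraph takes time $R(n)$, then in general graphs it takes time $\tilde O(n^{6/s}(n^2+R(n)))$.

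*Proof of Theorem 1.4.* Put $s=\lfloor k/9\rfloor\ge7$, and let $G$ have no $K_{s,s}$ subgraph. Form $G'$ from three independent copies of $V(G)$. Join a copy of $u$ to a copy of $v$ in a different part exactly when $uv\notin E(G)$, including when $u=v$.

Suppose that $G'$ has an induced path on $9s$ vertices. One part contains at least $3s$ of them. That part is independent, so it contains at most $\lceil9s/2\rceil$ of them, and another part contains at least $s$. Choose $s$ path vertices in the second part. They have at most $2s$ neighbors on the path, so $s$ path vertices in the first part are adjacent to none of them. This gives a $K_{s,s}$ in $G$, a contradiction. Hence $G'$ is $P_k$-free.

Writing $t(\cdot)$ for the number of triangles, inclusion–exclusion gives
$$t(G')=n^3-6mn+3\sum_{v\in V(G)}\deg_G(v)^2-6t(G).$$
So counting the triangles of $G'$ decides whether $G$ has one, with $O(n^2)$ overhead. Since $6/s<1$, a combinatorial counting algorithm with time $n^{3-6/s-\Omega(1)}$ would refute the BMM Conjecture. ∎

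## 9 Conclusion

Excluding any fixed induced path makes Triangle Detection near-linear, although exact counting remains conditionally hard. Several questions remain.

- Does almost-linear time hold for every forbidden induced forest? Lemma 4.1 maintains a single core. A branching pattern seems to need several cores with no edges between them, and we could not find these in general.
- Can Theorem 1.1 be improved to $O(n+m)$, or be proved with a moderate dependence on $k$?
- Can the bound on the clique number be removed from the listing algorithm?
- Can $K_4$ be detected in $P_k$-free graphs in $O(n+m^{1+\varepsilon})$ time, and what is the right exponent for larger cliques?
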